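# A Short Proof of the Greedy Guarantee for Minimum Cost Seed Selection in Competitive Influence Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main result of Hong, Qian and Tang on minimum cost seed selection is a bi-criteria guarantee for their greedy algorithm CRIEG. It assumes that all estimated marginal gains have relative error at most $\eta<1$ and that every selected node gains at least $\epsilon$ per unit cost. This paper proves that guarantee, with every term unchanged and one further hypothesis removed, by writing the cost as one integral and cutting the integral into three pieces. No auxiliary lemma or case distinction is needed. The same authors also assert that the guarantee holds with probability $1-1/n$ for a prescribed number of samples. For the estimator they analyze, this second assertion is shown to be false, on instances with nonuniform costs and $\eta\to0$. It is then proved, with the same number of samples, after one quantity in the additive term is changed.**

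***Index Terms*—Competitive influence maximization, greedy algorithm, minimum cost seed selection, submodular cover.**

## I. Introduction

Minimum cost seed selection asks for a cheap set of users whose expected influence reaches a given threshold, while rival campaigns spread through the same network. Exact influence is hard to compute, so algorithms work with estimates. Hong, Qian and Tang [1] introduced the Competitive Reverse Influence Estimation-based Greedy (CRIEG) algorithm, which draws one collection of samples and uses it in every greedy step.

Their main result [1, Theorem 2] bounds the influence and the cost of the output, provided that the estimated marginal gains are accurate and each step gains enough per unit cost. Its proof uses two lemmas. One gives a recurrence for the missing influence. The other solves such recurrences by dividing an iteration into two fractional parts. After two trivial cases are set aside, the second lemma is applied to three different auxiliary sequences, and the resulting bounds are merged.

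The observation of this paper is that the three terms of the cost bound are the costs of three consecutive ranges of influence. Once the run is indexed by influence instead of by iteration, all three can be read off together. The contributions are the following.

1) The main result of [1] is proved in full in three short paragraphs (Theorem 1). Its hypothesis $\sigma(Q^*)\ge\epsilon\,c(Q^*)$ turns out to be unnecessary.
2) The sampling statement [1, Theorem 4] is shown to be false for the estimator analyzed there (Proposition 1). A corrected version is proved under the same condition on gain per unit cost (Theorem 2). It keeps the sample size, the success probability, the influence guarantee and the multiplicative ratio, but has a weaker additive term.

The first contribution does not depend on the second. Section II discusses earlier work, and Sections III and IV set up the problem and the algorithm. Section V contains the analysis and Section VI concludes. The counterexample is in the Appendix.

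## II. Related Work

Assigning a price to each unit of coverage is a classical technique, used by Chvátal [2] for set cover. Wolsey [3] analyzed the greedy algorithm for submodular cover. Logarithmic bounds under a condition on gain per unit cost appear in Wan et al. [4]. The bound of this form for competitive influence, which [1] extends to estimated gains, is due to Zhu et al. [5]. Kulik et al. [6] interpolate a greedy run linearly and analyze it through a differential inequality, for maximization under a knapsack constraint. Neither pricing nor interpolation is new here. What is added is that one price integral gives the whole bound of [1], including its minima and maxima. To our knowledge, the proof in [1] is the only earlier proof of that bound.

Covering with inexact evaluations was studied by Goyal et al. [7] and Crawford et al. [8], with a truncated greedy rule and different guarantees. Han et al. [9] combined such a rule with reverse influence sampling [10]. They apply the exact greedy analysis to the empirical influence function, and they take a union bound over all sets of small influence. Section V-B borrows both ideas and adds an inequality for nested pairs of sets, which retains the constants of [1].

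## III. Problem Definition and Notations

Let $G=(V,E)$ be a directed graph with $n$ nodes, node costs $c(v)>0$, and a propagation probability on each edge. Write $c(I)=\sum_{v\in I}c(v)$. The rivals have fixed seed sets $I_1,\ldots,I_k$. Put $H=\bigcup_i I_i$ and $\overline H=V\setminus H$.

In the competitive independent cascade model [1], [5], a new seed set $I$ and the rival sets start spreading simultaneously. A newly active node tries each edge to an inactive node once. The attempt succeeds independently with the probability of that edge, and then passes on all the influences that the node carries. A non-seed node adopts one of the influences it receives at activation, uniformly at random. Nodes of $I$ adopt $I$, and nodes of $H\setminus I$ do not.

The influence $\sigma(I)$ is the expected number of nodes that adopt $I$. In particular, $\sigma(\emptyset)=0$ and $\sigma(I)\ge|I|$. The goal is to reach influence $\mu>0$ cheaply. As in [1], fix $\eta\in[0,1)$ with $\mu/(1-\eta)\le n$ and compare with

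$$Q^*\in\arg\min\{c(I):\ \sigma(I)\ge\mu/(1-\eta)\}.\tag{1}$$

Throughout, $C=c(Q^*)$, $\rho=(1+\eta)/(1-\eta)$ and $\ln^+x=\max\{\ln x,0\}$.

## IV. The Estimator and the Algorithm

### A. Competitive Reverse Influence Estimation

This subsection defines the estimator and, for completeness, derives the known fact that $\sigma$ is monotone and submodular.

Following [11], draw the outcomes of all edges in advance, and let $g$ be the graph of successful edges. By induction on distance, a non-seed node receives exactly the influences of the seed sets nearest to it in $g$, if any can reach it. For $u\in\overline H$, let $d$ be the distance from $H$ to $u$ in $g$, and let $\kappa$ be the number of rivals at that distance. Define

$$w_{g,u}(v)=\begin{cases}1,&\operatorname{dist}_g(v,u)<d,\\ 1/(\kappa+1),&\operatorname{dist}_g(v,u)=d<\infty,\\ 0,&\text{otherwise.}\end{cases}$$

Given $g$, node $u$ adopts $I$ with probability $\max_{v\in I}w_{g,u}(v)$, where an empty maximum is $0$. Hence

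$$\sigma(I)=|I\cap H|+\mathbb E\,X(I),\qquad X(I)=\sum_{u\in\overline H}\max_{v\in I}w_{g,u}(v).\tag{2}$$

With independent copies $X_1,\ldots,X_R$ of $X$, the estimator is

$$\hat\sigma(I)=|I\cap H|+\frac1R\sum_{i=1}^RX_i(I).\tag{3}$$

This *whole-graph estimator* is the one analyzed in [1, Section V-B]. The *single-root estimator* uses instead $X(I)=|\overline H|\max_{v\in I}w_{g,u}(v)$, with $u$ uniform in $\overline H$. It has the same mean. Theorems 1 and 2 hold for both.

In both cases $0\le X(I)\le|\overline H|$. Adding a node to $I$ raises a maximum of weights by a nonnegative amount, and this amount does not increase as $I$ grows. Thus $X$, $\sigma$ and $\hat\sigma$ are monotone and submodular.

### B. The CRIEG Algorithm

Write $p(I,v)=\sigma(I\cup\{v\})-\sigma(I)$, and define $\hat p$ from $\hat\sigma$ in the same way. CRIEG starts from $Q^0=\emptyset$. While $\hat\sigma(Q^{j-1})<\mu$, it selects a node $v^j\notin Q^{j-1}$ maximizing $\hat p(Q^{j-1},v)/c(v)$ and sets $Q^j=Q^{j-1}\cup\{v^j\}$. Ties are broken by any fixed order. The output is $Q=Q^h$, and we put

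$$M=\min\{\sigma(Q^*),\sigma(Q)\}.$$

## V. Theoretical Studies

### A. Approximation Guarantee

The two assumptions, both taken from [1], are

$$|\hat p(I,v)-p(I,v)|\le\eta\,p(I,v)\quad\text{for all }I\subseteq V,\ v\in V,\tag{4}$$

$$p(Q^{j-1},v^j)\ge\epsilon\,c(v^j)\quad\text{for }j=1,\ldots,h.\tag{5}$$

The following is [1, Theorem 2] without its further assumption $\sigma(Q^*)\ge\epsilon C$.

**Theorem 1** *If Eq. (4) holds, then CRIEG returns a set $Q$ with $\sigma(Q)\ge\mu/(1+\eta)$, and for every $\epsilon>0$ satisfying Eq. (5),*

$$c(Q)\le\Big(\rho\ln^+\frac{M}{\epsilon C}+1\Big)C+\min\Big\{\frac{\max\{0,\sigma(Q)-\sigma(Q^*)\}}{\epsilon},\ c(v^h)\Big\}.\tag{6}$$

**Proof** Adding the nodes of a set $I$ one at a time and summing Eq. (4) gives

$$(1-\eta)\sigma(I)\le\hat\sigma(I)\le(1+\eta)\sigma(I).\tag{7}$$

So $\hat\sigma(V)\ge\mu$, and the algorithm stops. Since $\hat\sigma(Q^{h-1})<\mu\le\hat\sigma(Q)$, we get $\sigma(Q)\ge\mu/(1+\eta)$ and $\sigma(Q^{h-1})<\sigma(Q^*)$. In particular, $\sigma(Q^{h-1})\le M$.

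For $\sigma(Q^{j-1})\le x<\sigma(Q^j)$, define the price of influence at level $x$ by $\pi(x)=c(v^j)/p(Q^{j-1},v^j)$. Its integral over this interval is $c(v^j)$, and $\pi\le1/\epsilon$ by Eq. (5). The greedy rule and Eq. (4) give $p(Q^{j-1},v)/c(v)\le\rho/\pi(x)$ for every $v$. By monotonicity and submodularity,

$$M-x\le\sigma(Q^*)-\sigma(Q^{j-1})\le\sum_{v\in Q^*}p(Q^{j-1},v)\le\frac{\rho C}{\pi(x)}.\tag{8}$$

With $a=\max\{M-\epsilon C,0\}$, it follows that

$$c(Q)=\int_0^{\sigma(Q)}\pi(x)\,dx\le\int_0^a\frac{\rho C}{M-x}\,dx+\int_a^M\frac{dx}{\epsilon}+\int_M^{\sigma(Q)}\pi(x)\,dx.$$

The first integral on the right equals $\rho C\ln^+(M/(\epsilon C))$. The second is at most $C$. The third is at most $(\sigma(Q)-M)/\epsilon$ because $\pi\le1/\epsilon$, and at most $c(v^h)$ because $M\ge\sigma(Q^{h-1})$. This is Eq. (6). □

This completes the proof of the main result. The rest of the paper concerns the separate question of sample size.

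### B. Estimation Error

Let $\eta\in(0,1)$ and $N=|\overline H|+1$. It is asserted in [1, Theorem 4] that the conclusion of Theorem 1 holds with probability at least $1-1/n$, without assuming Eq. (4), whenever

$$R\ge3\eta^{-2}N(3\ln n+\ln2).\tag{9}$$

The argument given there has two gaps. First, it uses $p(I,v)\ge1$ for all $v\notin I$. But if the only edge is $u\to v$, with probability $1-\delta$ and $u,v\in\overline H$, then $p(\{u\},v)=\delta$. Second, it takes a union bound over the sets that the algorithm evaluates, although these sets depend on the samples. In fact the statement itself fails, as the Appendix shows.

**Proposition 1** *There are instances with $n\to\infty$, nonuniform costs and $\eta=(n-1)^{-2/5}$ with the following property. Run CRIEG with the whole-graph estimator and the least $R$ satisfying Eq. (9). With probability at least $1/3-o(1)$, Eq. (6) fails for some $\epsilon>0$ that satisfies both Eq. (5) and $\sigma(Q^*)\ge\epsilon C$. For large $n$, this also happens with probability greater than $1/n$ for an $\epsilon$ fixed in advance.*

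The repair is to control the values of sets instead of individual marginal gains. It uses the following standard inequality.

**Lemma 1 (Chernoff bound [12])** *Let $Y$ be a sum of independent random variables in $[0,b]$, and let $\eta\in(0,1)$. Then*

$$\Pr\{Y>(1+\eta)\mathbb EY\}\le e^{-\eta^2\mathbb EY/(3b)},\qquad\Pr\{Y<(1-\eta)\mathbb EY\}\le e^{-\eta^2\mathbb EY/(2b)}.$$

The sum may include any nonnegative constant, since a constant can be split into terms in $[0,b]$.

**Lemma 2** *Under Eq. (9), with probability at least $1-1/n$, Eq. (7) holds for all $I\subseteq V$, and*

$$\hat\sigma(Q^*)+\hat\sigma(B)-\hat\sigma(A)\ge(1-\eta)\big(\sigma(Q^*)+\sigma(B)-\sigma(A)\big)\tag{10}$$

*holds for all $A\subsetneq B\subseteq V$ with $\sigma(A)\le\sigma(Q^*)$.*

**Proof** We may assume $n\ge2$. Put $q=1/(2n^3)\le1/16$, and fix $B$ with $|B|=t\ge1$. Since $\sigma(B)\ge t$, Lemma 1 with $Y=R\hat\sigma(B)$ and $b=N$ shows that Eq. (7) fails for $B$ with probability at most $2q^t$.

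For a given $A$, apply Lemma 1 to $R$ times the left side of Eq. (10), with $b=2N$. The failure probability is at most $q^{3m/4}$, where $m=\sigma(Q^*)+\sigma(B)-\sigma(A)\ge t$. If $t=1$, then $A=\emptyset$ and $m\ge2$.

The failure probabilities associated with $B$ therefore total at most $2q+q^{3/2}\le9q/4$ if $t=1$. If $t\ge2$, they total at most

$$2q^t+(2^t-1)q^{3t/4}\le(2q^{3/4})^t\le n^{-2t}.$$

There are at most $n^t/t!$ sets of size $t$, so the sum over all $B$ is at most $(9/8+e-2)/n^2<1/n$. □

The corrected statement differs from Eq. (6) in one place: the excess influence is measured from $\mu/(1+\eta)$ instead of from $\sigma(Q^*)$. The bound with additive term $c(v^h)$ is thus exactly the one asserted in [1].

**Theorem 2** *Let $\eta\in(0,1)$, and let $R$ satisfy Eq. (9). With probability at least $1-1/n$, CRIEG returns a set $Q$ with $\sigma(Q)\ge\mu/(1+\eta)$, and for every $\epsilon>0$ satisfying Eq. (5),*

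$$c(Q)\le\Big(\rho\ln^+\frac{M}{\epsilon C}+1\Big)C+\min\Big\{\frac{\sigma(Q)-\mu/(1+\eta)}{\epsilon},\ c(v^h)\Big\}.\tag{11}$$

**Proof** Assume the event of Lemma 2. As before, Eq. (7) gives termination, $\sigma(Q)\ge\mu/(1+\eta)$ and $\sigma(Q^{h-1})<\sigma(Q^*)$. Keep the price $\pi\le1/\epsilon$, and let $y$ be the piecewise linear function with $y(\sigma(Q^j))=\hat\sigma(Q^j)$. It is nondecreasing, and $(1-\eta)x\le y(x)\le(1+\eta)x$.

Choose $T\in(\sigma(Q^{h-1}),\sigma(Q)]$ with $y(T)=\mu$. Then $\mu/(1+\eta)\le T\le M$. Cut $\int\pi$ at $a=\max\{T-\epsilon C,0\}$ and at $T$. The middle piece is at most $C$, and the last piece is at most the minimum in Eq. (11). It remains to bound the first piece when $a=T-\epsilon C>0$.

For $0\le x\le x'\le\sigma(Q)$, we have

$$\hat\sigma(Q^*)+y(x')-y(x)\ge(1-\eta)\big(\sigma(Q^*)+x'-x\big).$$

Indeed, the breakpoints $\sigma(Q^j)$ divide this domain into rectangles and triangles on which both sides are affine. At their corners the inequality is Eq. (10) if $x<x'$, and follows from Eq. (7) if $x=x'$. Taking $(x,x')=(a,T)$ and using $y(T)=\mu\le(1-\eta)\sigma(Q^*)$ gives

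$$\hat\sigma(Q^*)-y(a)\ge(1-\eta)\epsilon C.\tag{12}$$

CRIEG is exactly greedy for the monotone submodular function $\hat\sigma$. Away from breakpoints, its estimated gain per unit cost is $y'(x)/\pi(x)$. So the argument of Eq. (8) gives $\hat\sigma(Q^*)-y(x)\le Cy'(x)/\pi(x)$. Integrating, and then using Eq. (12) and Bernoulli's inequality $1+\rho s\le(1+s)^\rho$, we obtain

$$\int_0^a\pi(x)\,dx\le C\ln\Big(1+\frac{y(a)}{\hat\sigma(Q^*)-y(a)}\Big)\le C\ln\Big(1+\frac{\rho a}{\epsilon C}\Big)\le\rho C\ln\frac{T}{\epsilon C}.$$

Since $T\le M$, Eq. (11) follows. □

The unchanged bound (6) can be recovered with more samples. Let $p_{\min}$ be the least positive marginal gain, and take $R\ge3\eta^{-2}N(n\ln2+2\ln n)/p_{\min}$. Zero gains are almost surely estimated as zero. Lemma 1 and a union bound over the $n2^{n-1}$ pairs $(I,v)$ with $v\notin I$ then give Eq. (4) with probability at least $1-1/n$, so Theorem 1 applies.

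## VI. Conclusion

Under Eqs. (4) and (5), the main guarantee of [1] follows from two bounds on the price of influence and one integration. With only the sample size (9) in place of Eq. (4), the influence guarantee, the multiplicative ratio and the additive term $c(v^h)$ remain valid with probability $1-1/n$. The additive term measured from $\sigma(Q^*)$ does not. Whether that term is valid at this sample size for unit costs is not settled here.

## Appendix

**Proof of Proposition 1** The instance makes CRIEG buy many slightly overpriced nodes whose gains happen to be overestimated. All asymptotics are as the integer $r\to\infty$.

*The instance.* Put

$$\nu=r^5,\qquad n=\nu+1,\qquad\eta=r^{-2},\qquad\beta=r^{-7/4},\qquad\mu=(1-\eta)\nu.$$

One isolated node is the only rival seed. The other $\nu$ nodes form a star with center $z$, which has an edge of probability $1$ to every leaf. In two disjoint classes of leaves, each leaf $v$ also has an edge to $z$, of probability $\gamma_v$:

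| Class | Number of leaves | $\gamma_v$ | $c(v)$ |
|---|---|---|---|
| $W_1$ | $\lfloor r^2(2\ln r-9)\rfloor$ | $r^{-2}$ | $(1-\eta)r^{-2}$ |
| $W_2$ | $8r^4$ | $r^{-4}$ | $(1+\beta)(r^{-4}+r^{-5})$ |

Every node outside $W=W_1\cup W_2$ costs $1$. Then $Q^*=\{z\}$, $C=1$, $\sigma(Q^*)=\nu$ and $R=\Theta(r^9\ln r)$.

For $I\subseteq W$, let $U(I)$ count the samples with no successful edge from $I$ to $z$. The true and estimated deficits are

$$D(I):=\nu-\sigma(I)=(\nu-|I|)\prod_{v\in I}(1-\gamma_v),\qquad\nu-\hat\sigma(I)=(\nu-|I|)\frac{U(I)}R.\tag{13}$$

The binomial variables $U(W)$ and $U(W_1)$ have means $(e+o(1))\eta R$ and $(e^9+o(1))\eta R$. By Lemma 1, the event

$$F=\{U(W)\ge2\eta R,\ \ U(W_1)\le e^{10}\eta R\}$$

has probability $1-o(1)$.

On $F$, every subset of $W$ has estimated deficit greater than $\eta\nu>1$, so the algorithm cannot stop at such a set. This deficit is the estimated gain of $z$, while any other node outside $W$ gains at most $1$. Hence CRIEG selects a set $L\subseteq W$, then selects $z$, and stops.

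*Many leaves are selected.* For $v\in W$, consider the run in which $v$ is not allowed to be selected, and let $L_v$ be the set of nodes it selects from $W$. This run does not depend on the outcomes of the edge $v\to z$. Among the $U(L_v)$ samples counted above, let $\phi_v$ be the fraction in which that edge succeeds, with $\phi_v=0$ if there are none. Conditionally on all other edges, $\phi_vU(L_v)$ is binomial with parameters $U(L_v)$ and $\gamma_v$.

If $F$ holds and $v\notin L$, then the two runs coincide, so $L_v=L$. Moreover, $z$ was preferred to $v$ in the last step. By Eq. (13), this forces

$$\phi_v+\frac{1-\phi_v}{\nu}\le\phi_v+\frac{1-\phi_v}{\nu-|L|}\le c(v).\tag{14}$$

For $v\in W_1$, this requires $\phi_v<(1-\eta)\gamma_v$ while $U(L_v)\ge2\eta R$. By Lemma 1, the probability is at most $\exp(-\eta^4R)=\exp(-\Theta(r\ln r))$. Hence $W_1\subseteq L$ with probability $1-o(1)$.

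For $v\in W_2$ and large $r$, Eq. (14) requires $\phi_v\le(1+2\beta)\gamma_v$. If also $W_1\subseteq L$, then $2\eta R\le U(L_v)\le e^{10}\eta R$. For any value of $U(L_v)$ in this range, the binomial has mean and variance $\Theta(r^3\ln r)$. The threshold therefore exceeds the mean by $O(\beta\sqrt{r^3\ln r})=o(1)$ standard deviations. By the Berry–Esseen theorem [13], the distribution function of a standardized binomial differs uniformly from the standard normal one by $O(\text{variance}^{-1/2})$. So $\Pr\{v\notin L\}\le1/2+o(1)$, uniformly in $v\in W_2$.

Markov's inequality now gives $\Pr\{|W_2\setminus L|\ge6r^4\}\le2/3+o(1)$. Thus, with probability at least $1/3-o(1)$,

$$F\text{ holds},\qquad W_1\subseteq L,\qquad|L\cap W_2|\ge2r^4.\tag{15}$$

*The bound fails.* Assume Eq. (15). When $v\in L$ is added to the current set $I$, Eq. (13) shows that $\ln D$ drops by

$$\lambda_v=-\ln(1-\gamma_v)-\ln\Big(1-\frac1{\nu-|I|}\Big)=\gamma_v+r^{-5}+O(\gamma_v^2+r^{-6}),$$

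and $\lambda_v\ge\gamma_v$. Therefore $c(v)=(1+O(\eta))\lambda_v$ on $W_1$, and $c(v)=(1+\beta+O(\eta))\lambda_v$ on $W_2$. Put $\Lambda=\sum_{v\in L}\lambda_v=\ln(\nu/D(L))$, which is $O(\ln r)$. Then

$$c(Q)\ge1+\Lambda+2\beta-O(\eta\ln r).$$

Take $\epsilon=e^{-3\beta/2}D(L)$. For large $r$, the true gain of each $v\in L$ is

$$D(I\cup\{v\})(e^{\lambda_v}-1)\ge D(L)\lambda_v\ge\epsilon\,c(v).$$

The gain of $z$ is $D(L)\ge\epsilon$, and $\sigma(Q^*)=\nu\ge\epsilon$. So both conditions on $\epsilon$ hold. Since $\sigma(Q)=\sigma(Q^*)=\nu$, the right side of Eq. (6) equals

$$1+\rho\big(\Lambda+\tfrac32\beta\big)=1+\Lambda+\tfrac32\beta+O(\eta\ln r).$$

This is less than $c(Q)$ for large $r$, because $\eta\ln r=o(\beta)$.

Finally, under Eq. (15) the number $\epsilon$ depends only on $|L\cap W_2|$, so it takes $O(r^4)$ values. One fixed value therefore gives a violation with probability $\Omega(r^{-4})$, which exceeds $1/n$ for large $r$. □
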